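# A Short Proof of Finite-time Manifold Identification for MADPQN

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed method MADPQN of Li, Chiang, and Lee saves communication by confining its updates to progressively smaller subspaces. Its main guarantee is that it finds the active manifold of a nondegenerate cluster point after finitely many iterations. This work gives a short, self-contained proof of that guarantee for both the outer and the inner iterates. A restricted subproblem yields a monotonicity inequality against every point of the active manifold. Using it at the cluster point keeps the next iterate close, and using it at the projection of that iterate puts the iterate on the manifold. The proof needs no general identification theorem, convergence analysis, or auxiliary run of the algorithm.

## 1. Introduction

When a model is trained on many machines, much of the cost comes from the length of the vectors they exchange. Regularizers such as the $\ell_1$ norm place solutions in low-dimensional affine sets, so a method that finds the right set early can exchange much shorter vectors. Li et al. (2020) built MADPQN on this idea for the problem

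$$\min_{w\in\mathbb R^d}\ F(w):=f(w)+\Psi(w). \tag{1}$$

Here $f$, the sum of the losses held by the machines, has an $L$-Lipschitz gradient and may be nonconvex, while $\Psi$ is closed, proper, and convex. As in their setting, $\Psi$ is partly smooth (Definition 3.2) at each point $w$ of its domain relative to an affine set $\mathcal M_w$. We write $\tilde{\mathcal M}$ for the subspace parallel to an affine set $\mathcal M$.

Their main result (Li et al., 2020, Theorem 3.7) concerns a subsequence of outer iterates converging to a nondegenerate point. Eventually, the first step from each of these iterates lands on the active manifold $\mathcal M^*$. If the subproblems are solved exactly, so do all the inner steps that follow.

The second assertion is the harder one. Standard identification theorems need a small subgradient of $F$, which a subproblem restricted to a subspace does not supply. The original proof therefore constructs a second, unrestricted run, proves that it converges, applies an identification theorem to it, and shows that the two runs eventually agree.

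**Contributions.** We work with the restricted steps directly. A step only has to be optimal in comparison with points of $\mathcal M^*$, and these points are feasible for its subproblem. This gives a one-step lemma, and the theorem follows by applying that lemma a bounded number of times. The geometric input comes from following at most $2d$ subgradients along $\mathcal M^*$. Beyond elementary convexity and calculus, we use only the textbook formulas for BFGS and conjugate gradient, which are stated where needed. The result is also slightly stronger than the original, since it applies to every outer iteration that starts in a fixed ball.

**Organization.** Section 2 recalls the algorithm, and Section 3 states the results. Section 4 compares the argument with earlier ones and credits the ideas it uses. Section 5 concludes. All proofs are in Appendix A.

## 2. The MADPQN Algorithm

We describe Algorithm 1 of Li et al. (2020), omitting how the arithmetic is divided among the machines. It starts in the domain of $\Psi$. The $j$th outer iteration generates $w^{j,0},w^{j,1},\dots$, and its last iterate becomes $w^{j+1,0}$. For a single step we write $w=w^{j,t}$ and $w^+=w+p=w^{j,t+1}$.

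### 2.1. Manifold Selection

Each step stays in a selected affine set $\mathcal M_{j,t}$. These sets shrink as $t$ grows and satisfy

$$\mathcal M_{j,0}=\mathbb R^d,\qquad \mathcal M_{w^{j,t}}\subseteq\mathcal M_{j,t}. \tag{2}$$

The rule that selects them plays no other role here.

### 2.2. Proximal Steps

A proximal step solves, exactly or approximately,

$$\min_{p\in\tilde{\mathcal M}_{j,t}}\ Q(p):=\nabla f(w)^\top p+\tfrac12p^\top Hp+\Psi(w+p)-\Psi(w). \tag{3}$$

This is subproblem (12) of Li et al. (2020), written without a basis. The computed solution always satisfies $Q(p)\le Q(0)=0$. Given $\sigma_1\in(0,1]$ and $\theta>1$, it is accepted if

$$F(w+p)\le F(w)+\sigma_1Q(p). \tag{4}$$

Otherwise $H$ is multiplied by $\theta$ and (3) is solved again. The step at $t=0$ is always proximal and exact.

The initial $H$ is an LBFGS matrix. It results from at most $m$ BFGS updates, possibly none, of $\gamma I$, where $\gamma$ lies in a fixed compact subinterval of $(0,\infty)$. Each update uses an earlier step $s\neq0$ and the corresponding gradient difference $y$. The algorithm's safeguard, with parameter $\delta>0$, and the Lipschitz continuity of $\nabla f$ give

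$$s^\top y\ge\delta\|s\|^2,\qquad \|y\|\le L\|s\|. \tag{5}$$

The implementation stores only projections of these vectors. This leaves (3) unchanged, because each inner product that builds (3) from $\gamma$ and the pairs has one factor in the subspace being projected on.

### 2.3. Newton Steps

For $t>0$, the method may instead take a truncated semismooth Newton step within $\mathcal M_w$, but never twice in a row. Let $g$ and $G$ be the gradient and a generalized Hessian of $F|_{\mathcal M_w}$ at $w$. Preconditioned conjugate gradient started at zero, followed by backtracking, gives

$$p=-\alpha\sum_i\frac{g^\top q_i}{q_i^\top Gq_i}\,q_i,\qquad 0<\alpha\le1,$$

where the sum is over at most $d$ conjugate directions $q_i\in\tilde{\mathcal M}_w$ (Nocedal & Wright, 2006, Chapter 5).

The algorithm requires $G$ to be sufficiently positive definite, which we read as $G\succeq\tau I$ for a fixed $\tau>0$. Its implementation tests this bound along each direction instead (Li et al., 2020, Appendix A.2). In both versions, the directions used satisfy $q_i^\top Gq_i\ge\tau\|q_i\|^2$, so

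$$w^+\in\mathcal M_w,\qquad \|p\|\le\frac d\tau\,\big\|\nabla F|_{\mathcal M_w}(w)\big\|. \tag{6}$$

### 2.4. Stopping the Inner Loop

An integer $T\ge0$ and tolerances $\epsilon_j\ge\epsilon>0$ are given. The inner loop ends after any proximal step with $t\ge T$ and $|Q(p)|\le\epsilon_j$. Whether it can also end after a Newton step does not affect the analysis.

## 3. Analysis

We first bound the matrices in (3) and then turn to identification. All constants are independent of $j$ and $t$.

### 3.1. Bounds on the Quadratic Term

**Lemma 3.1.** *There are $C\ge c>0$ such that every proximal step is accepted with a matrix satisfying $cI\preceq H\preceq CI$.*

### 3.2. Identification in Finitely Many Iterations

We use the convex form of the definition of Lewis (2002).

**Definition 3.2** (Partial smoothness)**.** *The convex function $\Psi$ is partly smooth at $w$ relative to $\mathcal M\ni w$ when $\partial\Psi(w)$ is nonempty and the following hold.*

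1. *Near $w$, both the manifold $\mathcal M$ and the restriction $\Psi|_{\mathcal M}$ are of class $\mathcal C^2$.*
2. *The subspace parallel to the affine hull of $\partial\Psi(w)$ is the normal space of $\mathcal M$ at $w$.*
3. *The restriction of $\partial\Psi$ to $\mathcal M$ is continuous at $w$. In particular, for each $v\in\partial\Psi(w)$, $\operatorname{dist}(v,\partial\Psi(z))\to0$ as $z\to w$ in $\mathcal M$.*

From now on, fix a point $w^*$ satisfying the nondegeneracy condition

$$v^*:=-\nabla f(w^*)\in\operatorname{relint}\partial\Psi(w^*). \tag{7}$$

Let $\mathcal M^*:=\mathcal M_{w^*}$ be its active manifold, and let $N$ be the orthogonal complement of $\tilde{\mathcal M}^*$. The next lemma says that, along $\mathcal M^*$, the subdifferential extends past $v^*$ by a fixed margin in every normal direction.

**Lemma 3.3.** *There are $r,\bar\rho>0$ such that the following holds for every $z\in\mathcal M^*$ with $\|z-w^*\|\le\bar\rho$. For each nonzero $n\in N$, some $\xi\in\partial\Psi(z)$ satisfies*

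$$(\xi-v^*)^\top n\ge r\|n\|. \tag{8}$$

*Moreover, $\mathcal M_z=\mathcal M^*$.*

This margin controls a single step of the algorithm.

**Lemma 3.4.** *There are $\rho>0$ and $\kappa\ge1$ with the following property. Consider an exact proximal step or a Newton step from $w=w^{j,t}$, where $\|w-w^*\|\le\rho$ and either $t=0$ or $w\in\mathcal M^*$. Then*

$$w^+\in\mathcal M^*\qquad\text{and}\qquad\|w^+-w^*\|\le\kappa\|w-w^*\|.$$

*If the step is proximal and $w\in\mathcal M^*$, then also $|Q(p)|\le\epsilon$.*

Iterating Lemma 3.4 gives the main result.

**Theorem 3.5.** *Under (7), there is $\rho_0>0$ such that every outer iteration with $\|w^{j,0}-w^*\|\le\rho_0$ has the following properties.*

1. *$w^{j,1}\in\mathcal M^*$.*
2. *If its subproblems (3) are solved exactly, then it takes at most $T+3$ steps, and $w^{j,t}\in\mathcal M^*$ for all $t>0$.*

*In particular, if a subsequence of $\{w^{j,0}\}$ converges to $w^*$, both statements hold for all large $j$ in that subsequence.*

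The last sentence contains both assertions of Theorem 3.7 of Li et al. (2020).

**Remark 3.6.** *The choice $\mathcal M^*=\mathcal M_{w^*}$ loses no generality. Any manifold relative to which $\Psi$ is partly smooth at $w^*$ coincides with $\mathcal M_{w^*}$ near $w^*$, and Theorem 3.5 holds for it as well (Appendix A.5).*

## 4. Related Work

**Identification Theorems.** That partial smoothness and nondegeneracy imply identification is due to Hare & Lewis (2004); see also Lewis & Zhang (2013, Theorem 4.10) and Drusvyatskiy & Lewis (2014). The shortest proof we know, and the one closest to ours, is Lemma 3.5 of Wu et al. (2026). It compares a subgradient at a point off the manifold with one at a point on it, the two points differing by a normal vector. The same comparison underlies (10) below and is related to the aiming inequality of Davis et al. (2021).

The conclusions of Lemma 3.3 are also known. An estimate like (8) appears in the proof of Theorem 3.6 of Wu et al. (2026). The equality $\mathcal M_z=\mathcal M^*$ is a form of local normal sharpness (Lewis, 2002, Proposition 2.10).

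Wu et al. cover prox-regular functions and curved $\mathcal C^1$ manifolds, and they obtain identification, normal sharpness, and the uniform estimate from three separate arguments by contradiction and compactness. In our convex and affine setting, all three follow from one direct estimate on finitely many subgradients. Passing to finitely many points is a standard device for limits of convex sets; compare Rockafellar & Wets (1998, Proposition 4.15).

**Proximal Quasi-Newton Methods.** Lee (2023) proves one-step identification in a neighborhood for unrestricted subproblems, including many inexact solvers, by appealing to the theorem of Lewis and Zhang. That work also uses a step bound of order $\|w-w^*\|$, following Wright (2012, Lemma 3.2). Lemma 3.4 obtains the step bound and identification from a single inequality that remains valid under restriction. Lemma 3.1 is standard and is proved for completeness. Norm recursions of the kind we use appear, for example, in Gower et al. (2016).

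**The Earlier Proof for MADPQN.** The simplest earlier route to the full theorem that we know is Appendix D.6 of Li et al. (2020), with the lemma of Wu et al. substituted for the theorem of Lewis and Zhang. For the first assertion alone, that route is already fairly short. The main savings concern the second assertion.

| Task | Earlier route | This work |
|---|---|---|
| Handle the restriction | Build an unrestricted run and couple it to the real one | Inequality (9) holds for the real run |
| Keep proximal steps near $w^*$ | Sum the model decreases over all iterations | Inequality (9) at $w^*$ |
| Land on $\mathcal M^*$ | Show subgradients vanish, then apply a sequential identification result | Inequality (9) at the projection of $w^+$ |
| Control Newton steps | A separate induction | Bound (6), within the same one-step lemma |
| Bound the inner loop | A global complexity lemma | Continuity of $\Psi$ on $\mathcal M^*$ |
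| Bound $H$ | Traces, determinants, and a cited backtracking lemma | Two norm recursions and the descent inequality |

## 5. Conclusions

Finite identification for MADPQN follows from a local property of a single step. Near a nondegenerate point, any exact proximal step whose search set contains the active manifold lands on that manifold. The selection rule preserves this containment, and Newton steps do not leave the manifold. Since the inner loop then stops within $T+3$ steps, the global behavior of the method never enters the proof.

## A. Proofs

### A.1. Proof of Lemma 3.1

*Proof.* With $V:=I-ys^\top/(s^\top y)$, the BFGS update of $H\succ0$ and its inverse are (Nocedal & Wright, 2006, Section 6.1)

$$H_+=H-\frac{Hss^\top H}{s^\top Hs}+\frac{yy^\top}{s^\top y},\qquad H_+^{-1}=V^\top H^{-1}V+\frac{ss^\top}{s^\top y}.$$

Hence $H_+\succ0$, and (5) gives

$$\|H_+\|\le\|H\|+\frac{L^2}{\delta},\qquad \|H_+^{-1}\|\le\Big(1+\frac L\delta\Big)^2\|H^{-1}\|+\frac1\delta.$$

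There are at most $m$ updates, so every initial matrix lies between $cI$ and $C_0I$ for fixed $C_0\ge c>0$.

Once $H\succeq LI$, the descent inequality $f(w+p)\le f(w)+\nabla f(w)^\top p+\frac L2\|p\|^2$ and $Q(p)\le0$ give

$$F(w+p)-F(w)\le Q(p)\le\sigma_1Q(p),$$

which is (4). The initial matrix is therefore scaled by at most $\max\{1,\theta L/c\}$, and we take $C:=C_0\max\{1,\theta L/c\}$. □

### A.2. Proof of Lemma 3.3

*Proof.* Let $\{b_i\}$ be an orthonormal basis of $N$. By (7) and item 2 of Definition 3.2, there is $r>0$ such that the finitely many vectors $v^*\pm2r\sqrt d\,b_i$ lie in $\partial\Psi(w^*)$. By items 1 and 3, we can choose $\bar\rho$ so that, for every $z$ as in the statement, $\Psi|_{\mathcal M^*}$ is $\mathcal C^2$ near $z$ and each of these vectors is within $r$ of an element of $\partial\Psi(z)$.

Given a nonzero $n\in N$, choose $i$ and a sign with $\pm b_i^\top n\ge\|n\|/\sqrt d$. The corresponding element $\xi\in\partial\Psi(z)$ satisfies $(\xi-v^*)^\top n\ge2r\|n\|-r\|n\|$, which is (8).

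By item 2 at $z$, the subspace $\tilde{\mathcal M}_z$ consists of those $u$ for which $\xi^\top u$ is constant over $\xi\in\partial\Psi(z)$. It contains every $u\in\tilde{\mathcal M}^*$, because $\xi^\top u$ is then the derivative of $\Psi|_{\mathcal M^*}$ at $z$ along $u$. It contains no nonzero $n\in N$, because (8) for $n$ and $-n$ shows that $(\xi-v^*)^\top n$ takes both signs. Thus $\tilde{\mathcal M}_z=\tilde{\mathcal M}^*$, and so $\mathcal M_z=\mathcal M^*$. □

### A.3. Proof of Lemma 3.4

*Proof.* Put $e:=\|w-w^*\|$ and take $\rho\le\bar\rho$. If $w\in\mathcal M^*$, then $\mathcal M_w=\mathcal M^*$ by Lemma 3.3. Whether $t=0$ or $w\in\mathcal M^*$, it follows from (2) that $\mathcal M^*\subseteq\mathcal M_{j,t}$.

*Proximal step.* Let $v:=-\nabla f(w)-H(w^+-w)$, and take $z\in\mathcal M^*$ and $\xi\in\partial\Psi(z)$. The step to $w^++\lambda(z-w^+)$ is feasible in (3). Comparing it with the optimal step, using the convexity of $\Psi$, and letting $\lambda\downarrow0$ gives

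$$\Psi(z)\ge\Psi(w^+)+v^\top(z-w^+).$$

Adding $\Psi(w^+)\ge\Psi(z)+\xi^\top(w^+-z)$ yields

$$(v-\xi)^\top(w^+-z)\ge0\qquad\text{for all }z\in\mathcal M^*,\ \xi\in\partial\Psi(z). \tag{9}$$

First use (9) with $(z,\xi)=(w^*,v^*)$. Set $u:=w^+-w^*$ and $h:=\nabla f(w^*)-\nabla f(w)+H(w-w^*)$, so that $v-v^*=h-Hu$. By Lemma 3.1, $\|h\|\le(L+C)e$, and (9) gives $c\|u\|^2\le u^\top Hu\le h^\top u$. Hence

$$\|w^+-w^*\|\le\frac{L+C}{c}\,e,\qquad \|v-v^*\|\le(L+C)\Big(1+\frac Cc\Big)e.$$

Choose $\rho$ small enough that the first bound is at most $\bar\rho$ and the second is less than $r$.

Next use (9) with $z$ the projection of $w^+$ onto $\mathcal M^*$. Then $\|z-w^*\|\le\bar\rho$ and $n:=w^+-z\in N$. If $n\ne0$, the subgradient $\xi$ from (8) would give

$$r\|n\|\le(\xi-v^*)^\top n\le(v-v^*)^\top n<r\|n\|. \tag{10}$$

So $n=0$, that is, $w^+\in\mathcal M^*$.

If also $w\in\mathcal M^*$, both ends of the step lie in $\mathcal M^*$ within $O(\rho)$ of $w^*$. Since $\Psi|_{\mathcal M^*}$ is continuous at $w^*$ and $\|H\|\le C$, the expression for $Q$ in (3) gives $|Q(p)|\le\epsilon$ once $\rho$ is small enough.

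*Newton step.* Here $t>0$, so $w\in\mathcal M^*$, and (6) gives $w^+\in\mathcal M_w=\mathcal M^*$. The gradient of $F|_{\mathcal M^*}$ vanishes at $w^*$ by (7). It is Lipschitz near $w^*$, say with constant $L'$, because $\nabla f$ is Lipschitz and $\Psi|_{\mathcal M^*}$ is $\mathcal C^2$. For small $\rho$, (6) therefore gives $\|w^+-w^*\|\le(1+dL'/\tau)e$.

The lemma follows with $\kappa:=\max\{(L+C)/c,\ 1+dL'/\tau\}$. □

### A.4. Proof of Theorem 3.5

*Proof.* Set $\rho_0:=\rho/\kappa^{T+2}$. The step at $t=0$ is an exact proximal step, so Lemma 3.4 gives the first statement.

Now suppose that the subproblems are solved exactly. By induction, Lemma 3.4 applies to each step $t\le T+2$ that the loop takes, and gives

$$w^{j,t+1}\in\mathcal M^*,\qquad\|w^{j,t+1}-w^*\|\le\kappa^{t+1}\rho_0.$$

The loop takes no later step. Indeed, steps $T+1$ and $T+2$ cannot both be Newton steps. A proximal step at either index starts in $\mathcal M^*$, so it has $|Q(p)|\le\epsilon\le\epsilon_j$ and ends the loop. □

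### A.5. Proof of Remark 3.6

*Proof.* Let $\Psi$ be partly smooth at $w^*$ relative to $\mathcal M'$. By item 3 of Definition 3.2, each $x\in\mathcal M'$ near $w^*$ has a subgradient $v$ with $\|v-v^*\|<r$. The monotonicity of $\partial\Psi$ gives (9) with $x$ in place of $w^+$, and (10) then gives $x\in\mathcal M^*$. Thus $\mathcal M'\subseteq\mathcal M^*$ near $w^*$. The two manifolds have the same dimension by item 2, so they coincide near $w^*$.

The iterates covered by Theorem 3.5 lie within $\kappa^{T+3}\rho_0$ of $w^*$. After decreasing $\rho_0$, they therefore lie in $\mathcal M'$. □
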